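# Is Smoothing Necessary? A Carleson Theorem for the Spectra of Minimum-Norm Interpolants, Sharp at Cauchy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral confidence tubes of the Minimum-Norm Confidence Envelope (MiNCE) framework are centered at a smoothed Fourier transform of the minimum-norm interpolant of random samples. We ask whether this estimate converges at almost every frequency when the smoothing is removed. In one dimension it does, almost surely and for every band-limited target, provided that the input tails are no heavier than Cauchy. We prove a maximal inequality of Carleson type and, for inputs with a finite mean, equiconvergence with the Legendre series of the spectrum. The tail condition is sharp: if it is relaxed by any unbounded factor, the estimate generically diverges at almost every frequency. Generic divergence also occurs under the standing assumptions of MiNCE, and in higher dimensions for arbitrarily light tails.

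## I. Introduction

A classical way to estimate the spectrum of a band-limited signal from irregular samples is to compute the interpolant of least energy [2] and take its Fourier transform. Csáji and Horváth [1] recently studied this estimate for i.i.d. inputs within their MiNCE framework. They observed that it converges in $\mathcal L^2$, convolved it with a window $\phi$, and built uniformly consistent confidence tubes around the result. The radius of these tubes is proportional to $\|\phi\|_2$, so their argument gives no pointwise information about the *raw*, that is, unsmoothed, estimate. This paper asks whether the window is actually needed for pointwise convergence.

The raw estimates are the partial sums of an orthogonal series, obtained by applying the Gram–Schmidt procedure to random exponentials. The question is thus the analogue, for this system, of the one that Carleson [3] answered for Fourier series. Such analogues are known for Legendre series [4]–[6] and for certain Malmquist–Takenaka series [7]. They fail for rearranged trigonometric series [8], [9], and there are bounded orthonormal systems for which they fail in every order [10]. The classical theory of nonharmonic Fourier series [11] concerns separated frequencies, whereas i.i.d. inputs are dense. Results on random sampling, such as [12], [13], give guarantees in norm. Exponential and kernel interpolation have been compared with polynomial interpolation for analytic targets [14] and in the flat limit with fixed nodes [15]. For the raw estimate and a general target, the best result we know of is the $\mathcal L^2$ convergence in [1].

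We prove the following.

1. *Convergence up to Cauchy Tails*: In one dimension, if $\mathbb P(|x_1|>y)=O(1/y)$, the raw estimate obeys a maximal inequality and converges at almost every frequency, for every band-limited target. If the inputs have a finite mean, it is equiconvergent with the Legendre series of the spectrum, whatever their density is.
2. *Necessity of Smoothing*: Under every weaker tail bound, the raw estimate generically diverges at almost every frequency. The same happens under the assumptions of [1], and in dimensions $d\ge2$ with arbitrarily light tails.

## II. Kernels and Orthogonal Series

### A. Minimum-Norm Interpolation in the Frequency Domain

After rescaling the coordinates, the band is $\Omega\doteq[-1,1]^d$. Let $\mathcal H$ be the Paley–Wiener space of real $f\in\mathcal L^2(\mathbb R^d)$ whose unitary Fourier transform $F=\mathcal Ff$ is supported in $\Omega$. Unmarked norms and inner products are those of the complex space $\mathcal L^2(\Omega)$. With $e_x(\omega)\doteq e^{-i\langle x,\omega\rangle}$, we have $f(x)=(2\pi)^{-d/2}\langle F,e_x\rangle$.

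For a finite set $X$, let $\Pi_X$ be the orthogonal projection onto $\operatorname{span}\{e_x:x\in X\}$. Its rank is $|X|$. The minimum-norm interpolant of $f$ on $X$ has Fourier transform $\Pi_XF$. Translating $X$ by $c$ conjugates $\Pi_X$ by the operator of multiplication with $e_c$.

### B. Legendre Series

For $d=1$, let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials. Let $Q_m$ be the orthogonal projection onto the polynomials of degree less than $m$, and put $Q_m^\perp\doteq I-Q_m$. Bernstein's inequality [16, Theorem 7.3.3] gives
$$|p_l(\omega)|\le w(\omega)\doteq(1-\omega^2)^{-1/4},\qquad |\omega|<1. \tag{1}$$
Note that $w\in\mathcal L^2(\Omega)$. The Legendre form of Carleson's theorem [4]–[6] states that, for all $G\in\mathcal L^2(\Omega)$,
$$\big\|\sup\nolimits_m|Q_mG|\big\|\le C\|G\|,\qquad Q_mG\to G\ \text{ a.e.} \tag{2}$$
The value of $C$ may change from line to line.

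### C. General and Rearranged Series

By the Rademacher–Menshov theorem, an orthonormal series with coefficients $c_k$ converges a.e. if $\sum_k|c_k|^2\ln^2k<\infty$. By the Kolmogorov–Zahorski theorem, some series $\sum_jc_je^{i\sigma_j\theta}$, with distinct integers $\sigma_j$ and $\sum_j|c_j|^2<\infty$, diverges a.e. See [8], [9] for these results.

We use the latter in a finite form. For each $\beta\in(0,1)$ there are distinct integers $\sigma_1,\dots,\sigma_M$ and *real* numbers $a_1,\dots,a_M$ such that
$$\sum_ja_j^2\le\beta,\qquad \max_{J\le M}\Big|\sum_{j\le J}a_je^{i\sigma_j\theta}\Big|>\frac1\beta, \tag{3}$$
the second inequality holding outside a set of normalized measure less than $\beta$.

To derive (3), note that the limiting oscillation of the divergent series exceeds a positive constant outside a small set, while its tails have arbitrarily small norm. Hence a long finite section of a tail can be rescaled to satisfy (3). To make the coefficients real, list the terms with coefficients $\operatorname{Re}c_j$ first, and then those with coefficients $\operatorname{Im}c_j$, shifting the frequencies of the latter by a large integer. This reduces the maximum by a factor of at most $3$.

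## III. Raw Spectral Estimation

### A. Data Generation and Objective

We observe $y_k=f_*(x_k)$ for $k\le n$. Let $F_*\doteq\mathcal Ff_*$ and $\Pi_n\doteq\Pi_{\{x_1,\dots,x_n\}}$. The *raw estimate* is the Fourier transform of the minimum-norm interpolant,
$$\hat F_n\doteq\Pi_nF_*.$$
We call it *strongly a.e. consistent* if, with probability one, $\hat F_n(\omega)\to F_*(\omega)$ for almost every $\omega\in\Omega$.

### B. Main Assumptions

**A1.** *The inputs are i.i.d., the outputs are noise-free, and $f_*\in\mathcal H$.*

**A2.** *The inputs have an everywhere positive density $h_*$.*

**A3.** *For a constant $\varrho>0$, we have $f_*^2\le\varrho\,h_*$.*

**A4.** *We have $d=1$ and, for a constant $c_*$, $\mathbb P(|x_1|>y)\le c_*/y$ for all $y>0$.*

Together, A1–A3 form the noise-free model of [1]. Our two main convergence theorems do not use A3, so they place no decay condition on the target.

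### C. Overview of the Argument

We first show that $m$ inputs lying in a short interval span nearly the same space as the first $m$ Legendre polynomials. Under A4, the number of inputs outside such an interval is bounded in probability, and each of them costs only a constant factor in a maximal inequality. With heavier tails, distant inputs can be made to arrive in a prescribed order, and this lets us reproduce the sums in (3).

## IV. Inputs with a Finite Mean

### A. Comparison with Legendre Projections

Let $X$ be a set of $m\ge1$ points in $[-m/24,m/24]$, and define
$$R(z)\doteq\prod_{x\in X}(1-xz),\qquad W\doteq\max_{z\in\mathbb C,\ |z|\le12/m}\max\{|R(z)|,|R(z)|^{-1}\}.$$
Since $|\ln(1-u)|\le2|u|$ for $|u|\le1/2$,
$$\ln W\le\frac{24}m\sum_{x\in X}|x|. \tag{4}$$
The following deterministic estimate needs no separation of the points.

**Lemma 1.** *For all $l\ge0$, we have $\|(\Pi_X-Q_m)p_l\|\le7\,W^2\,2^{-|l-m|/4}$.*

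The proof is given in Appendix A.

As $\Pi_X-Q_m$ is self-adjoint, the lemma bounds its matrix entries through either index. The geometric mean of the two bounds is
$$|\langle(\Pi_X-Q_m)p_l,p_{l'}\rangle|\le7W^2\,2^{-|l-m|/8}\,2^{-|l'-m|/8}.$$
Summing with (1), we get, for all $G\in\mathcal L^2(\Omega)$ and $|\omega|<1$,
$$|(\Pi_X-Q_m)G(\omega)|\le CW^2w(\omega)\,\varepsilon_m(G),\qquad \varepsilon_m(G)\doteq\sum_l2^{-|l-m|/8}|\langle G,p_l\rangle|. \tag{5}$$
By Young's inequality, $\sum_m\varepsilon_m(G)^2\le C\|G\|^2$.

### B. Equiconvergence

**Theorem 1.** *Assume A1, A2, $d=1$ and $\mathbb E|x_1|<\infty$. With probability one, simultaneously for all $f_*\in\mathcal H$,*
$$\sup_{|\omega|<1}(1-\omega^2)^{1/4}\,\big|\hat F_n(\omega)-Q_nF_*(\omega)\big|\to0.$$

*Proof.* Almost surely the inputs are distinct, $\max_{k\le n}|x_k|=o(n)$, and $n^{-1}\sum_{k\le n}|x_k|$ is bounded. On this event, (5) applies to $\{x_1,\dots,x_n\}$ for all large $n$, and $W$ stays bounded by (4). Finally, $\varepsilon_n(F_*)\to0$. $\square$

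**Remark 1.** At each interior frequency, $\hat F_n$ therefore converges if and only if the Legendre series of $F_*$ does. At a jump of the spectrum it has the same Gibbs overshoot as that series, regardless of the sampling density.

## V. Inputs with Cauchy-Type Tails

### A. Adding Outliers

Without a finite mean, some of the first $n$ inputs may be of size $n$ or larger, and Lemma 1 does not cover them. We treat them by an argument that uses no property of exponentials.

The *maximal constant* of a finite increasing chain $(P_k)$ of orthogonal projections is the least $\Lambda\ge1$ such that $\|\max_k|P_kG|\|\le\Lambda\|G\|$ for all $G$.

**Lemma 2.** *Let $(P_k)$ have maximal constant $\Lambda$, let $v\in\mathcal L^2(\Omega)$, and let $P_k'$ be the orthogonal projection onto $\operatorname{ran}P_k+\mathbb Cv$. Then $(P'_k)$ has maximal constant at most $10\Lambda$.*

The proof is given in Appendix B.

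Fix $\vartheta\doteq2^{-11}$. For $N=2^j$, call an input *near* if $|x_k|\le\vartheta N$, and *far* otherwise. Let $\nu_j$ be the number of far inputs among the first $2N$. It is binomial, so under A4
$$\mathbb E\,e^{s\nu_j}\le\exp\big(2c_*(e^s-1)/\vartheta\big),\qquad s\ge0. \tag{6}$$
Let $\Lambda_j$ be the random maximal constant of $(\Pi_n)_{N\le n<2N}$.

**Lemma 3.** *Under A1, A2 and A4, $\sup_j\mathbb E\Lambda_j^4\le C$, where $C$ depends only on $c_*$.*

The proof is given in Appendix C.

### B. Maximal Inequality and Strong Consistency

**Theorem 2.** *Under A1, A2 and A4, the raw estimate is strongly a.e. consistent, and*
$$\mathbb E\int_\Omega\sup_n|\hat F_n(\omega)|^2\,d\omega\le C\,\|f_*\|_{\mathcal H}^2,$$
*where $C$ depends only on $c_*$.*

*Proof.* For $N=2^j$, $j\ge0$, put $\Delta_jG\doteq\max_{N\le n<2N}|\Pi_nG-Q_NG|$. Write $F_*=\sum_{r\ge0}G_r$, where $G_0\doteq Q_2F_*$ and $G_r\doteq(Q_{2^{r+1}}-Q_{2^r})F_*$ for $r\ge1$. We claim that
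$$\mathbb E\|\Delta_jG_r\|^2\le C\,2^{-|r-j|/2}\|G_r\|^2. \tag{7}$$
For $|r-j|\le2$, this follows from Lemma 3.

Let $r\le j-3$. Then $G_r$ has degree less than $N/4$, and $\|\Delta_jG_r\|^2\le N\|(I-\Pi_N)G_r\|^2$. If $\nu_j\le N/2$, apply Lemma 1 and (4) to $m=N/2$ near inputs among the first $N$. This gives
$$\|(I-\Pi_N)p_l\|\le7e^{48\vartheta N}2^{-N/16}\le7e^{-N/60},\qquad l<N/4.$$
Also, $\mathbb P(\nu_j>N/2)\le Ce^{-N/2}$ by (6). Hence $\mathbb E\|\Delta_jG_r\|^2\le CN^2e^{-N/30}\|G_r\|^2$, which implies (7).

Let $r\ge j+3$ and $L\doteq2^r$, so that $Q_NG_r=0$. Let $\mathcal A$ be the event that $|x_k|\le\vartheta L$ for all $k\le2N$. By A4, $\mathbb P(\mathcal A^c)\le C2^{j-r}$. On $\mathcal A$, enlarge these inputs to a set $X$ of $L/2$ points in $[-\vartheta L,\vartheta L]$. For $n<2N$ and $l\ge L$, Lemma 1 gives
$$\|\Pi_np_l\|\le\|\Pi_Xp_l\|\le7e^{48\vartheta L}2^{-L/8}\le7e^{-L/60}.$$
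Consequently,
$$\mathbb E\|\Delta_jG_r\|^2\le\big(49L^2e^{-L/30}+\mathbb E[\Lambda_j^2\,\mathbb I_{\mathcal A^c}]\big)\|G_r\|^2,$$
and (7) follows from Lemma 3 and the Cauchy–Schwarz inequality.

By the inequalities of Minkowski and Young, (7) yields $\sum_j\mathbb E\|\Delta_jF_*\|^2\le C\|F_*\|^2$. In particular, with probability one, $\Delta_jF_*\to0$ a.e. Both assertions now follow from (2), since $|\hat F_n-Q_{2^j}F_*|\le\Delta_jF_*$ for $2^j\le n<2^{j+1}$. $\square$

The maximal inequality also shows that the windows of [1] may be shrunk at any speed.

**Corollary 1.** *Assume A1, A2 and A4, and let $\phi_b$ be the rectangular or triangular window of half-width $b$. With probability one, for almost every $\omega$, we have $(\hat F_n\star\phi_{b_n})(\omega)\to F_*(\omega)$ for every positive sequence $b_n\to0$.*

*Proof.* Let $D_n\doteq\sup_{k\ge n}|\hat F_k-F_*|$, extended by zero. By Theorem 2, almost surely $D_n$ decreases to zero a.e. and in $\mathcal L^2$. So does its Hardy–Littlewood maximal function, which dominates $|(\hat F_n-F_*)\star\phi_b|$ for all $b$. Moreover, $F_*\star\phi_b\to F_*$ at Lebesgue points as $b\to0$. $\square$

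## VI. The Necessity of Smoothing

### A. A Sufficient Condition in Any Dimension

A routine application of the Rademacher–Menshov theorem limits where counterexamples can be found.

**Theorem 3.** *Assume A1 and A2, with any $d$. If $\int f_*^2\ln^2(2+1/h_*)<\infty$, the raw estimate is strongly a.e. consistent. Under A3, it suffices that $\mathbb E\ln^2(2+1/h_*(x_1))<\infty$.*

*Proof.* Let $E_n\doteq\{nh_*\ge1\}$. The function
$$(2\pi)^{-d/2}\,\frac1n\sum_{k\le n}\mathbb I_{E_n}(x_k)\frac{f_*(x_k)}{h_*(x_k)}\,e_{x_k}$$
lies in the range of $\Pi_n$. Its mean is $\mathcal F(f_*\mathbb I_{E_n})$ restricted to $\Omega$, and its variance is at most $n^{-1}\int_{E_n}f_*^2/h_*$. Thus the Gram–Schmidt coefficients $c_k$ of $F_*$ satisfy
$$\mathbb E\sum_{k>n}|c_k|^2\le\mathbb E\|F_*-\hat F_n\|^2\le\int f_*^2\min\{1,1/(nh_*)\}\to0.$$
Multiplying by $\ln(2n)/n$ and summing over $n$ gives $\mathbb E\sum_k|c_k|^2\ln^2k\le C\int f_*^2\ln^2(2+1/h_*)$. Hence, almost surely, $\hat F_n$ converges a.e., and its limit is $F_*$. $\square$

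### B. Prescribing the Order of Recovery

Three lemmas allow us to embed (3) into the raw estimates. Their proofs are given in Appendices D–F. The first shows when the data miss an exponential almost entirely. For $d=1$, hyperplanes are points.

**Lemma 4.** *For every finite $X'\subset\mathbb R^d$ and $\tau\in(0,1/2]$, there is a function $\chi\ge0$ with $\int\chi=(2\pi)^d|X'|$ and the following property. If a finite set $X''$ is covered by finitely many hyperplanes $H_k$ with $\sum_k\pi/(2\operatorname{dist}(\xi,H_k))\le\tau$, then*
$$\|\Pi_{X'\cup X''}\,e_\xi\|^2\le d\,2^{d+1}\tau+2\chi(\xi).$$

The second shows that a distant cluster of probability $q$ is recovered at a sample size of about $1/q$.

**Lemma 5.** *Let $d=1$, let $S\subset\mathbb Z$ be finite, and let $b_s\in\mathbb R$ for $s\in S$. Let $L\in\pi\mathbb N$, let $v$ be uniform on $[0,L]$, and put $\xi_s\doteq v+Ls$. Let $\gamma$ be a density with $\int_{-\delta}^\delta\gamma\ge1/2$. Given $v$, draw i.i.d. inputs from a mixture that gives weight $q_s$ to $\gamma(\cdot-\xi_s)$ and the remaining weight to a fixed density. Then, for $S'\subseteq S$ and $n\le L/(2\pi)$, with an absolute constant $C$,*
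$$\mathbb E\Big\|\Pi_n\sum_{s\in S}b_se_{\xi_s}-\sum_{s\in S'}b_se_{\xi_s}\Big\|^2\le C\Big[\sum_{s\in S'}b_s^2e^{-nq_s/2}+\sum_{s\in S\setminus S'}b_s^2\,nq_s+\|b\|_1^2\Big(\delta^2+\frac nL+n\!\int_{|x|>L/2}\!\gamma\Big)\Big]. \tag{8}$$

Under A3, a large coefficient forces a large cluster, so the order of recovery is constrained by the sizes of the coefficients. The third lemma is a version of (3) that respects this constraint. It is related to Körner's theorem [17] on Fourier series summed in decreasing order of their coefficients. Here we need arbitrarily large ratios between consecutive scales.

**Lemma 6.** *For every $\beta\in(0,1)$ there are $M$ and $C_0$ with the following property. For every integer $t\ge2$, there are disjoint finite sets $S_1,\dots,S_M\subset\mathbb Z$, real numbers $b_s$, and numbers $N_j\ge1$ with $N_{j+1}=tN_j$, such that*
$$\sum_sb_s^2\le\beta,\qquad |S_j|\le C_0N_j,\qquad b_s^2\le C_0/N_j\quad(s\in S_j),$$
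*and $\max_{J}\big|\sum_{j\le J}\sum_{s\in S_j}b_se^{is\theta}\big|>1/\beta$ outside a set of normalized measure less than $\beta$.*

### C. Generic Divergence

Fix an everywhere positive density $h_0$ and one of the following conditions.

- **(a)** $d=1$, $h_0$ is standard Cauchy, and $\int_{|x|>y}h\le\psi(y)/y$ for all $y>0$. Here $\psi\ge1$ is any given nondecreasing, unbounded function.
- **(b)** $d=1$ and $f^2\le\varrho\,h$, for a given $\varrho>0$.
- **(c)** $d\ge2$ and $h=h_0/2$ outside the unit ball.

Let $\mathcal X$ be the set of pairs $(f,h)$ satisfying the chosen condition, where $f\in\mathcal H$ and $h\ge h_0/2$ is a density. It is a nonempty closed subset of $\mathcal H\times\mathcal L^1(\mathbb R^d)$, hence a complete metric space. After changing $h$ on a null set, each pair satisfies A2, and in case (b) also A3.

**Theorem 4.** *In each of the cases (a), (b) and (c), for all $(f_*,h_*)$ in a dense $G_\delta$ subset of $\mathcal X$, with probability one,*
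$$\limsup_{n\to\infty}|\hat F_n(\omega)|=\infty\quad\text{for almost every }\omega\in\Omega.$$

*Proof.* Let $\lambda$ be the normalized Lebesgue measure on $\Omega$. For $r\in\mathbb N$, let $\mathcal U_r$ be the set of $(f,h)\in\mathcal X$ with
$$(\mathbb P_h\otimes\lambda)\big(\sup\nolimits_n|\Pi_nF|>r\big)>1-1/r.$$
If this inequality holds, it also holds with a maximum over $n\le T$, for some finite $T$, and with a threshold slightly above $r$. Changing $h$ to $h'$ changes that probability by at most $T\|h-h'\|_1$. Moreover, $\|\max_{n\le T}|\Pi_n(F-F')|\|^2\le T\|F-F'\|^2$. Hence $\mathcal U_r$ is open. By the theorems of Baire and Fubini, it remains to prove that it is dense.

*The perturbation.* Fix $(f,h)\in\mathcal X$ and $\epsilon\in(0,1)$. Choose $B$ with $\lambda(|F|>B)<1/(4r)$, and then $\beta<\min\{\epsilon^2,1/(4r),1/(r+B+1)\}$. We consider
$$f'\doteq(1-\epsilon)f+\mathcal F^{-1}G,\qquad h'\doteq(1-\epsilon)h+\frac\epsilon2h_0+\Big(\frac\epsilon2-\sum_sq_s\Big)u+\sum_sq_s\gamma_s,$$
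where $u$ is the uniform density on the unit ball, the $\gamma_s$ are probability laws, and $\sum_sq_s\le\epsilon/2$.

The construction depends on an integer $t\to\infty$ and a random shift $v$. The function $G$ will be a real combination of exponentials with $\|G\|^2\le2^d\beta$. It will have partial sums $G^{(1)},\dots,G^{(M)}$ with $\lambda(\max_J|G^{(J)}|\le1/\beta)<\beta$, where $M$ is independent of $t$. In each case we find sample sizes $n_J\to\infty$ such that
$$\|\Pi_{n_J}G-G^{(J)}\|\to0\quad\text{in probability},\qquad J\le M. \tag{9}$$

This suffices. The number of inputs drawn from the component $h_0$ tends to infinity, so $\|\Pi_{n_J}F-F\|\to0$ in probability, by $\mathcal L^2$ consistency [1, Remark 2]. For large $t$, we therefore have
$$\max_J|\Pi_{n_J}F'|\ge1/\beta-B-1>r$$
outside a set of shifts, inputs and frequencies of measure less than $3/(4r)$. Some value of $v$ then gives a pair $(f',h')\in\mathcal U_r$ at distance $O(\epsilon)$ from $(f,h)$.

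*Case (a).* Take $a_j,\sigma_j$ from (3). For a small $q\in(0,\epsilon/2)$, apply Lemma 5 with
$$S=\{\sigma_j\},\quad b_{\sigma_j}=a_j,\quad q_{\sigma_j}=qt^{-j},\quad L=\pi\lceil t^{M+1}/q\rceil,\quad n_J=\lceil t^{J+1/2}/q\rceil,$$
and with $\gamma$ uniform on $[-1/t,1/t]$. Put $\gamma_s\doteq\gamma(\cdot-\xi_s)$, $G^{(J)}\doteq\sum_{j\le J}a_je_{\xi_{\sigma_j}}$ and $G\doteq G^{(M)}$. Since $-L\omega$ is uniform modulo $2\pi$, (3) gives the required size of the partial sums. The right side of (8) is $O(t^{-1/2})$ uniformly in $q$, which proves (9).

It remains to choose $q=q(t)$ so that the tail bound holds. Write $h'=(1-\epsilon)h+\frac\epsilon2(h_0+g)$. Both $h$ and $h_0$ satisfy the bound. The density $g$ has mass at most $2q/\epsilon$ outside $[-1,1]$, and is supported in $|x|\le C_t/q$, with $C_t$ independent of $q$. For $y\le\epsilon/(2q)$ it satisfies the bound because $\psi\ge1$. For larger $y$ it does so once $q$ is so small that $\psi(\epsilon/(2q))\ge2C_t/\epsilon$.

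*Case (b).* Take $S_j$ and $b_s$ from Lemma 6. Apply Lemma 5 with $S=\bigcup_jS_j$, $S'=\bigcup_{j\le J}S_j$ and
$$\gamma(x)=\frac1{4\delta}\mathbb I_{[-\delta,\delta]}(x)+\frac18(1+|x|)^{-3/2}.$$
Put $\gamma_s\doteq\gamma(\cdot-\xi_s)$, $G^{(J)}\doteq\sum_{s\in S'}b_se_{\xi_s}$ and $G\doteq G^{(M)}$. We have $|\mathcal F^{-1}e_\xi(x)|\le C/(1+|x-\xi|)$, and $\sum_s(1+|x-\xi_s|)^{-1/2}\le2$ for all $x$ if $L$ is large. By the Cauchy–Schwarz inequality,
$$(\mathcal F^{-1}G)^2\le C_1\sum_sb_s^2\gamma_s,$$
with an absolute constant $C_1$. Set $q_s\doteq C_1b_s^2/(\epsilon\varrho)$, having chosen $\beta$ so small that $C_1\beta/(\epsilon\varrho)\le\epsilon/2$. By convexity,
$$(f')^2\le(1-\epsilon)f^2+(\mathcal F^{-1}G)^2/\epsilon\le\varrho\,h',$$
so $(f',h')\in\mathcal X$.

Let $n_J\doteq\lceil N_J\sqrt t\rceil$. Since $e^{-z}\le1/z$, the first sum in (8) is $O(N_J/n_J)$. The second is $O(n_J/N_{J+1})$. Both are thus $O(t^{-1/2})$. The last term is below $1/t$ if we choose first $\delta$ small and then $L$ large. This proves (9).

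*Case (c).* Take $a_j,\sigma_j$ from (3), let $L\doteq\pi t^{M+1}$, and let $v$ be uniform on $[L,2L]^d$. Put
$$\xi_j\doteq v+(L\sigma_j,0,\dots,0),\qquad q_j\doteq\tfrac\epsilon2t^{-j},\qquad n_J\doteq\lceil Lt^{J+1/2}\rceil,$$
together with $G^{(J)}\doteq\sum_{j\le J}a_je_{\xi_j}$ and $G\doteq G^{(M)}$. Let $\ell_j$ be the line through $0$ and $\xi_j$. For now, let $\gamma_j$ be the uniform law on $\ell_j\cap\{|x|\le1/2\}$. Let $K_j$ count the draws from $\gamma_j$ among the first $n_J$ inputs. In probability, $K_j/L\to\infty$ for $j\le J$, and $K_j/L\to0$ for $j>J$.

Let $j\le J$. Apply Lagrange interpolation to the map $x\mapsto e_x(\omega)$ along $\ell_j$, using these $K_j$ nodes. Since $|\xi_j|\le CL$, it approximates $e_{\xi_j}$ by an element of $\operatorname{ran}\Pi_{n_J}$ with uniform error at most $(CL)^{K_j}/K_j!$. This tends to zero in probability.

Let $j>J$. For $k\ne j$, we have $\operatorname{dist}(\xi_j,\ell_k)\ge L|\sigma_j-\sigma_k|v_2/|\xi_k|\ge cL$, with $c>0$ independent of $t$. So one hyperplane at distance at least $cL$ from $\xi_j$ covers all draws from $\gamma_k$. Each draw from $\gamma_j$ lies on a hyperplane at distance at least $L-1$. Let $X'$ consist of the remaining inputs, which can be generated independently of $v$. For every fixed $\tau$, Lemma 4 applies with probability tending to one, and $\mathbb E\chi(\xi_j)\le(2\pi)^dn_J/L^d\to0$, because $d\ge2$. Hence $\|\Pi_{n_J}e_{\xi_j}\|\to0$ in probability, and (9) follows.

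Finally, with $t$ and $v$ fixed, convolve each $\gamma_j$ with the uniform density on a small ball, so that $h'$ becomes a density satisfying (c). The set of $(x_1,\dots,x_{n_M},\omega)$ with distinct inputs and $\max_J|\Pi_{n_J}F'(\omega)|>r$ is open. By the portmanteau theorem, its measure stays above $1-1/r$ if the ball is small enough. $\square$

## VII. Examples

The experiments of [1] use Cauchy inputs. These satisfy A4, so Theorem 2 and Corollary 1 apply to every band-limited target. This includes targets outside the scope of Theorem 3, such as
$$f_*(x)=\sum_{j\ge1}\frac1j\,\frac{\sin(x-2^j\pi)}{x-2^j\pi}.$$
Gaussian inputs and Student $t$ inputs with more than one degree of freedom are covered by Theorem 1 as well.

On the other hand, Theorem 4(a) provides a density with $\mathbb P(|x_1|>y)=O(y^{-1}\ln\ln y)$ and a target for which the raw estimate diverges almost everywhere. For the pairs of Theorem 4(b), the spectral tubes of [1] are valid and consistent for every fixed window, while the estimate they smooth is unbounded in $n$ at almost every frequency.

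## VIII. Conclusions

We studied whether the spectrum of the minimum-norm interpolant needs smoothing to converge pointwise. In one dimension, $\mathbb P(|x_1|>y)=O(1/y)$ guarantees almost everywhere convergence for all targets, and this bound cannot be relaxed by any unbounded factor. In higher dimensions no tail bound of the form (c) suffices. The assumptions of MiNCE do not suffice either, although an additional logarithmic moment does.

The threshold is sharp for classes of densities defined by a tail bound; it does not classify individual heavy-tailed densities. Our results concern exact outputs and give no guarantee under noise. It remains open whether Theorem 2 extends to $d\ge2$ for bounded densities with light tails, and which moment condition is optimal under A3.

## Appendix A: Proof of Lemma 1

We describe the kernel of $\Pi_X$ through a tridiagonal operator, and then use the off-diagonal decay of analytic functions of band matrices, in the spirit of [18].

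*An exact identity.* Let $\alpha_0\doteq0$ and $\alpha_l\doteq(4l^2-1)^{-1/2}\le1/(2l-1)$ for $l\ge1$. Define a bounded self-adjoint operator by
$$Vp_l\doteq-i(\alpha_{l+1}p_{l+1}-\alpha_lp_{l-1}).$$
For $l\ge1$, the standard integration formula for Legendre polynomials reads $\int_{-1}^\omega p_l=\alpha_{l+1}p_{l+1}-\alpha_lp_{l-1}$. So if $u\perp1$, then $Vu=-i\int_{-1}^\omega u$, which vanishes at $\pm1$. Integration by parts gives $\langle u,e_x\rangle=x\langle Vu,e_x\rangle$.

If $u\in\operatorname{ran}Q_m^\perp$, then $V^su\perp1$ for $s<m$. Hence $\langle V^su,e_x\rangle=x^{m-s}\langle V^mu,e_x\rangle$ for $s\le m$, and
$$\langle R(V)u,e_x\rangle=\langle V^mu,e_x\rangle\prod_{y\in X}(x-y).$$
This proves $\Pi_XR(V)Q_m^\perp=0$.

*Truncation.* We have $\|VQ_l^\perp\|\le2/l$ for $l\ge1$. Therefore, for $s\le m$,
$$\|V^sQ_m^\perp\|\le2^s(m-s)!/m!\le(2e/m)^s.$$
Let $b\doteq\lceil m/2\rceil$ and $\tilde V\doteq Q_b^\perp VQ_b^\perp$. Then $\|\tilde V\|\le2\alpha_{b+1}\le2/m$, and $\tilde V^sQ_m^\perp=V^sQ_m^\perp$ for $s\le m/2$.

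By Cauchy's estimate, the $s$-th Taylor coefficients of $R$ and $1/R$ have modulus at most $W(m/12)^s$. Thus $T\doteq R(\tilde V)$ is self-adjoint and invertible, and the $s$-th terms of the power series of $T^{\pm1}$ have norm at most $W6^{-s}$. In particular, $\|T^{\pm1}\|\le6W/5$, and
$$\|(T-R(V))Q_m^\perp\|\le W\sum_{s>m/2}\big(6^{-s}+(e/6)^s\big)\le4W2^{-m/2}.$$

Let $\tilde\Pi$ be the orthogonal projection onto $T^{-1}\operatorname{ran}Q_m$. Its kernel is $T\operatorname{ran}Q_m^\perp$. For $u\in\operatorname{ran}Q_m^\perp$,
$$\|\Pi_XTu\|=\|\Pi_X(T-R(V))u\|\le5W^22^{-m/2}\|Tu\|.$$
Since $\Pi_X$ and $\tilde\Pi$ have the same finite rank,
$$\|\Pi_X-\tilde\Pi\|=\|\Pi_X(I-\tilde\Pi)\|\le5W^22^{-m/2}.$$

*Decay.* Comparing $p_l$ with $T^{-1}Q_mTp_l$ and with $TQ_m^\perp T^{-1}p_l$ gives
$$\|(I-\tilde\Pi)p_l\|\le\|T^{-1}Q_m^\perp Tp_l\|\quad(l<m),\qquad \|\tilde\Pi p_l\|\le\|TQ_mT^{-1}p_l\|\quad(l\ge m).$$
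As $\tilde V$ is tridiagonal, only powers $s\ge|l-m|$ contribute to $Q_m^\perp Tp_l$ and $Q_mT^{-1}p_l$. Both right sides are therefore at most $(6W/5)^26^{-|l-m|}$. Altogether,
$$\|(\Pi_X-Q_m)p_l\|\le W^2\big(2\cdot4^{-|l-m|}+5\cdot2^{-m/2}\big). \tag{10}$$
This proves the lemma for $l\le m$.

For $l>m$, enlarge $X$ to a set $X'$ of $m'\doteq\lfloor(l+m)/2\rfloor$ points by adding points close to $0$. As the added points tend to $0$, the upper limit of the corresponding $W'$ is at most $W$. We have $\|\Pi_Xp_l\|\le\|\Pi_{X'}p_l\|$, and both $m'$ and $l-m'$ are at least $(l-m)/2$. Applying (10) to $X'$ completes the proof. $\square$

## Appendix B: Proof of Lemma 2

We may assume $\|v\|=1$. Let $v_k\doteq(I-P_k)v$. If $v_k=0$, then $P_k'=P_k$. Otherwise,
$$P_k'G=P_kG+\langle G,\bar v_k\rangle\bar v_k,\qquad \bar v_k\doteq v_k/\|v_k\|.$$
The norms $\|v_k\|$ are nonincreasing. Group the indices into the sets $I_s\doteq\{k:2^{-s-1}<\|v_k\|\le2^{-s}\}$, $s\ge0$, and discard the empty ones.

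If $k_s\doteq\min I_s$, then $v_k=(I-P_k)v_{k_s}$ for $k\in I_s$. Hence
$$\big\|\max\nolimits_{k\in I_s}|\bar v_k|\big\|\le2^{s+1}(1+\Lambda)\|v_{k_s}\|\le4\Lambda.$$
Let $z_s$ be a vector $\bar v_k$, $k\in I_s$, that maximizes $|\langle G,\bar v_k\rangle|$. Since $\langle v_k,v_{k'}\rangle=\|v_{k'}\|^2$ for $k\le k'$, we have $|\langle z_s,z_{s'}\rangle|\le2\cdot2^{-|s-s'|}$ for $s\ne s'$. By Schur's test, the Gram matrix of $(z_s)$ has norm at most $5$, so $\sum_s|\langle G,z_s\rangle|^2\le5\|G\|^2$. It follows that
$$\big\|\max\nolimits_k|P_k'G-P_kG|\big\|^2\le16\Lambda^2\sum_s|\langle G,z_s\rangle|^2\le80\Lambda^2\|G\|^2,$$
and $1+\sqrt{80}<10$. $\square$

## Appendix C: Proof of Lemma 3

The truncated mean of the inputs may grow with $N$, so we center them. Let $c$ be the conditional mean of $x_1$ given that it is near, or $0$ if that event is null. For $k\le2N$, put
$$u_k\doteq\frac{24}N(x_k-c)\,\mathbb I_{\{|x_k|\le\vartheta N\}},\qquad Y\doteq\max_{n\le2N}\Big|\sum_{k\le n}u_k\Big|+\sum_{k\le2N}u_k^2.$$
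The $u_k$ are i.i.d. and centered, with $|u_k|\le48\vartheta\le1/2$. By A4, $\mathbb E[x_1^2\,\mathbb I_{\{|x_1|\le\vartheta N\}}]\le2c_*\vartheta N$, so $\mathbb Eu_k^2\le c_*/N$.

For fixed $s>0$, the quantities $\mathbb Ee^{\pm su_k}$ and $\mathbb Ee^{su_k^2}$ are therefore at most $1+C_sc_*/N$. Apply Doob's $\mathcal L^2$ inequality to the submartingales $\exp(\pm s\sum_{k\le n}u_k)$, and then the Cauchy–Schwarz inequality. This bounds $\mathbb Ee^{sY}$ by a constant depending only on $s$ and $c_*$.

Suppose that $\nu_j\le N/2$. For $N\le n<2N$, let $X_n$ be the set of near inputs among the first $n$, and let $m\doteq|X_n|\ge N/2$. The set $X_n-c$ lies in $[-m/24,m/24]$. For $|z|\le12/m$, its polynomial is
$$R(z)=\prod_{k\le n}(1-u_k\zeta),\qquad \zeta\doteq Nz/24,\quad|\zeta|\le1.$$
Since $|\ln(1-u)+u|\le|u|^2$ for $|u|\le1/2$, we get $W\le e^Y$. By (5),
$$|\Pi_{X_n}G|\le\sup\nolimits_l|Q_l(e_{-c}G)|+Ce^{2Y}w\,\|G\|$$
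for all $G$. By (2), the chain $(\Pi_{X_n})$ has maximal constant at most $Ce^{2Y}$.

For $0\le r\le\nu_j$, adjoin the first $r$ far inputs to every $X_n$. By Lemma 2, the resulting chain has maximal constant at most $C10^re^{2Y}$. Every $\Pi_n$ with $N\le n<2N$ belongs to one of these chains. Summing over $r$ gives
$$\Lambda_j\le C\,10^{\nu_j}e^{2Y}.$$
This bound also holds if $\nu_j>N/2$, since $\Lambda_j\le\sqrt N$ always. The lemma now follows from (6) and the Cauchy–Schwarz inequality. $\square$

## Appendix D: Proof of Lemma 4

Let $\Omega'\doteq(1-\tau)\Omega$, and let $\Pi'$ be the orthogonal projection in $\mathcal L^2(\Omega')$ onto $\operatorname{span}\{e_x:x\in X'\}$. Put $\chi(\xi)\doteq\|\Pi'e_\xi\|^2_{\mathcal L^2(\Omega')}$. Plancherel's theorem, applied to an orthonormal basis of this span, gives $\int\chi=(2\pi)^d|X'|$.

After a translation, $\xi=0$. Write $H_k=\{x:\langle x,t_k\rangle=\pi/2\}$, so that $\sum_k|t_k|\le\tau$. Let $\mu$ be the law of $\sum_k\pm t_k$ with independent fair signs. Let $g\doteq(I-\Pi')\mathbb I_{\Omega'}$, extended by zero. Then $g\star\mu$ is supported in $\Omega$, and
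$$\langle g\star\mu,e_x\rangle=\langle g,e_x\rangle\prod_k\cos\langle x,t_k\rangle=0,\qquad x\in X'\cup X''.$$
Consequently,
$$\|\Pi_{X'\cup X''}e_0\|\le\|\mathbb I_\Omega-g\star\mu\|\le\|\mathbb I_\Omega-\mathbb I_{\Omega'}\star\mu\|+\sqrt{\chi(0)}.$$
The function $\mathbb I_\Omega-\mathbb I_{\Omega'}\star\mu$ takes values in $[0,1]$. Its squared norm is thus at most its integral, which is $|\Omega|-|\Omega'|\le d\,2^d\tau$. $\square$

## Appendix E: Proof of Lemma 5

Label each input by the mixture component it comes from. The labels, the offsets from the points $\xi_s$, and the set $X'$ of draws from the fixed density can be generated independently of $v$. Since $L\in\pi\mathbb N$, the $e_{\xi_s}$ are orthogonal, with squared norm $2$. The error in (8) equals
$$\Pi_n\sum_{s\in S\setminus S'}b_se_{\xi_s}-(I-\Pi_n)\sum_{s\in S'}b_se_{\xi_s}.$$
With probability at most $n\int_{|x|>L/2}\gamma$, some offset exceeds $L/2$ in modulus. On that event we bound the squared error by $C\|b\|_1^2$. Assume from now on that it does not occur.

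Call $s\in S'$ *exceptional* if no input lies within $\delta$ of $\xi_s$, which has probability at most $e^{-nq_s/2}$. Call $s\in S\setminus S'$ *exceptional* if some input has label $s$, which has probability at most $nq_s$. By orthogonality and the contractivity of projections, the exceptional terms account for the first two sums in (8).

For any other $s\in S'$, we have $\|(I-\Pi_n)e_{\xi_s}\|^2\le2\delta^2$. For any other $s\in S\setminus S'$, all inputs outside $X'$ are at distance at least $L/2$ from $\xi_s$. Lemma 4, with $\tau=\pi n/L$, then gives
$$\|\Pi_ne_{\xi_s}\|^2\le4\pi n/L+2\chi(\xi_s),$$
and averaging over $v$ gives $\mathbb E\chi(\xi_s)\le2\pi n/L$. By Minkowski's inequality, these terms contribute at most $C\|b\|_1^2(\delta^2+n/L)$. $\square$

## Appendix F: Proof of Lemma 6

In this proof, norms refer to normalized Haar measure. Let $\varphi(\theta)\doteq\theta|\theta|/\pi$ on $[-\pi,\pi]$. For an integer $\kappa\ne0$, the chirp $E_\kappa\doteq e^{i\kappa\varphi}$ is Lipschitz on the circle, with $|E_\kappa'|\le2|\kappa|$. Its Fourier coefficients are real, because $\varphi$ is odd. They have modulus at most $C|\kappa|^{-1/2}$, by van der Corput's second derivative test on each half of the interval. Let $\tilde E_\kappa$ be its Fourier sum over frequencies of modulus at most $K|\kappa|$. By Parseval's identity, $\|\tilde E_\kappa\|\le1$ and $\|E_\kappa-\tilde E_\kappa\|\le2/K$.

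Take $a_j,\sigma_j$ from (3) with $\beta/2$ in place of $\beta$. On the torus with coordinates $\theta_0,\dots,\theta_M$, define
$$\Gamma_j\doteq a_je^{i\sigma_j\theta_0}\prod_{1\le k\le M,\ k\ne j}E_{(\sigma_j-\sigma_k)t^{M+1-k}}(\theta_k),\qquad N_j\doteq\prod_{1\le k\le M,\ k\ne j}t^{M+1-k}.$$
Then $N_{j+1}=tN_j$. Moreover, $\Gamma_j=a_je^{i\sigma_j\Theta}U$, where
$$\Theta\doteq\theta_0+\sum_{k=1}^Mt^{M+1-k}\varphi(\theta_k),\qquad U\doteq\exp\Big(-i\sum_{k=1}^M\sigma_kt^{M+1-k}\varphi(\theta_k)\Big).$$
Here $\Theta$ is uniform modulo $2\pi$, while $U$ is unimodular and does not depend on $j$. Hence $\max_J|\sum_{j\le J}\Gamma_j|>2/\beta$ outside a set of measure less than $\beta/2$.

Let $\tilde\Gamma_j$ be obtained by replacing each $E_\kappa$ with $\tilde E_\kappa$. As the factors depend on different variables, $\|\Gamma_j-\tilde\Gamma_j\|\le2M/K$. We can thus fix $K$, independently of $t$, so that the open set $\{\max_J|\sum_{j\le J}\tilde\Gamma_j|>1/\beta\}$ has measure greater than $1-\beta$.

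The polynomials $\tilde\Gamma_j$ have real coefficients and norms at most $|a_j|$. Their spectra are disjoint, since the $\sigma_j$ are distinct. Each has at most $C_0N_j$ nonzero coefficients, whose squares are at most $C_0/N_j$, with $C_0$ independent of $t$.

Finally, substitute $\theta_k=D^k\theta$ for a large integer $D$. Distinct frequencies remain distinct. By Weyl's criterion, the law of $(\theta,D\theta,\dots,D^M\theta)$ converges weakly to Haar measure as $D\to\infty$. The open set above therefore keeps measure greater than $1-\beta$, and the resulting polynomials in $\theta$ provide the sets $S_j$ and the coefficients $b_s$. $\square$
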